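# Functional Variational Inference is Quasi-Optimal on St. Petersburg Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL divergence between a parametric process and a posterior process is often infinite. Ma and Hernández-Lobato replaced it by the grid-functional KL divergence, which compares processes at a random number $n$ of noisy measurement points, and they drew $n$ from a geometric distribution. We ask whether minimizing this objective gives a good approximation to the posterior. The answer is decided by the tail of $n$. When the logarithm of the grid intensity is geometric, the objective is equivalent to the squared 2-Wasserstein distance between processes, up to a logarithm. This holds for every Gaussian process prior of bounded variance with a log-concave likelihood, with no smoothness assumption and in every input dimension. Consequently, if a family of stochastic process generators or Bayesian neural networks contains a member within $\varepsilon$ of the posterior, then the variational solution is within $O(\varepsilon\log(1/\varepsilon))$. One law of $n$, with mean below $1.5$, achieves this for all such priors, datasets and families. A tuned law achieves $O(\varepsilon\sqrt{\log(1/\varepsilon)})$, which is optimal. With a fixed or geometric $n$, the error can be of order $1/\log(1/\varepsilon)$. For arbitrary bounded priors of entropy dimension $P$, we prove a 1-Wasserstein guarantee with an extra factor $\sqrt P$, and show that no law of $n$ avoids this factor.

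## 1 Introduction

Variational inference (VI) in function space approximates the posterior over functions directly [3, 2, 5]. Its basic difficulty is that useful variational families tend to be singular with respect to the prior. For example, the functional KL divergence between a Bayesian neural network (BNN) and a non-degenerate Gaussian process (GP) is infinite [4].

Ma and Hernández-Lobato [1] obtained a finite objective by adding white noise to both processes and averaging their marginal KL divergences over grids of random size. They proved that it vanishes only at the posterior, and argued that the grid size must be random for this reason. But a singular family does not contain the posterior, so the minimum is positive. The location of the zero then says nothing about which member is selected. To justify the method, one needs *quasi-optimality*: the selected process should be nearly as close to the posterior as the best process in the family.

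We determine when this property holds. Our contributions are as follows:

- We prove a dimension-free transport-entropy inequality for the grid-functional KL divergence, together with a converse (Theorem 1). It remains informative for mutually singular processes.
- We deduce that functional VI is quasi-optimal for log-concave posteriors (Theorem 2) and for non-Gaussian implicit priors, including BNNs (Theorem 3). The guarantees also hold for an evidence lower bound (ELBO) of the form used in [1] (Proposition 4).
- We show that the tail exponent of $n$ is forced, and that the factors $\sqrt{\log(1/\varepsilon)}$ and $\sqrt P$ cannot be removed (Theorem 4).

| Law of the grid size $n$ | Worst-case error of the variational solution |
|---|---|
| Fixed, Poisson or geometric | $\gtrsim 1/\log(1/\varepsilon)$ |
| $\mathbb P(n\ge k)\lesssim k^{-a}$ with $a>1$ | $\gtrsim\varepsilon^{1/a}$ |
| Damped St. Petersburg law $c_*$ | $\lesssim\varepsilon\log(1/\varepsilon)$ |
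| Truncated St. Petersburg law $c_J$, $J\asymp\log(1/\varepsilon)$ | $\lesssim\varepsilon\sqrt{\log(1/\varepsilon)}$ |
| Any law with infinite mean | $\ge1$ |

Table 1: Error in 2-Wasserstein distance for a GP posterior, when a family of fixed size contains a member with error $\varepsilon$.

## 2 Backgrounds

**Processes.** Let $(\mathcal T,\mu)$ be a standard Borel probability space of inputs. A *process* is a Borel probability measure on $L^2(\mu)$ with finite second moment. We fix a jointly measurable version of the evaluation map $(g,x)\mapsto g(x)$. The Wasserstein distances are
$$W_r(q,p)=\inf\big(\mathbb E\|g-g'\|^r\big)^{1/r},\qquad r=1,2,$$
where the infimum is over couplings of $g\sim q$ and $g'\sim p$. A process is *log-concave* if all its finite-dimensional linear projections are log-concave, possibly degenerate, measures. The letter $C$ denotes universal constants.

**Variational families.** A stochastic process generator (SPG) [1] samples $g=\sum_{s=1}^Sa_s\phi_s$, where the $\phi_s$ are learned and the coefficients are non-Gaussian. It then adds white noise. We keep the noise separate and denote its variance by $\tau^2>0$. We place no restriction on the basis functions, and require only a second moment of the coefficients.

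**The white noise model.** Fix an orthonormal basis $(u_k)$ of $L^2(\mu)$ and independent Brownian motions $(B^k)$. At precision $s$ one observes
$$Y_s=\big(s\langle g,u_k\rangle+B^k_s\big)_{k\ge1}.$$
We write $H(s)$ for the KL divergence between the laws of $Y_s$ under $g\sim q$ and under $g\sim p$. We also put $\mathrm{mmse}_q(s)=\mathbb E_q\|g-\mathbb E_q[g\mid Y_s]\|^2$. This model is used only in the analysis.

## 3 Problem setting and the grid-functional KL divergence

For a grid $X=(x_1,\dots,x_n)$, let $q_X$ be the law of $f^X=(g(x_k)+\tau\xi_k)_{k\le n}$, where $g\sim q$ and the $\xi_k$ are independent standard normals. Given a law $c$ on $\{0,1,2,\dots\}$, the grid-functional KL divergence of [1] is
$$D_c[q\|p]=\mathbb E_{n\sim c}K_n,\qquad K_n=K_n(q\|p)=\mathbb E_{X\sim\mu^n}\mathrm{KL}(q_X\|p_X).\tag{1}$$
We write $\bar K(t)=\mathbb E_{n\sim\mathrm{Poisson}(t)}K_n$.

Let $\pi$ be the posterior of $g$ given data $\mathcal D$. Since $p(\mathcal D,f^X)=p(\mathcal D)\pi_X(f^X)$, minimizing $D_c[q\|\pi]$ is the same as maximizing the ELBO
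$$\mathbb E_{n,X}\,\mathbb E_{f^X\sim q_X}\log\frac{p(\mathcal D,f^X)}{q_X(f^X)}=\log p(\mathcal D)-D_c[q\|\pi].\tag{2}$$
In Gaussian regression, the numerator is a marginal density of the noisy prior at the training inputs and the grid. Section 4.5 treats the ELBO with an explicit expected log-likelihood.

**Regular targets.** We call a process $p$ *$\kappa$-regular* if one of the following holds.

- **(R1)** Almost every sample satisfies $|g|\le\kappa$ almost everywhere.
- **(R2)** $p$ is a GP with $\operatorname{Var}g(x)\le\kappa^2$, reweighted by a log-concave function of finitely many variables that are jointly Gaussian with $g$.

Condition (R1) covers every posterior of a bounded prior. Condition (R2) covers GP regression, logistic and probit classification, and Poisson regression with a log link. Processes of type (R2) are log-concave by Prékopa's theorem. Throughout,
$$v=\kappa^2+\tau^2 .$$

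**Size.** A set $\mathcal F\subset L^2(\mu)$ has *entropy dimension* $S\ge1$ if, for every $\eta\in(0,1]$, it is covered by at most $(2/\eta)^S$ balls of radius $\eta\sqrt v$. A process has *size* $S$ if it is supported on such a set, or on a linear subspace of dimension at most $S$. The set or subspace may depend on the process.

An SPG with $S$ basis functions has size $S$. A BNN with $w$ weights in a ball of radius $R$, whose weight-to-function map is $L$-Lipschitz, has size $Cw\log(2+LR/\sqrt v)$. Size enters our variational guarantees only through its logarithm.

## 4 Functional Variational Inference using St. Petersburg Grids

### 4.1 Choosing the law of the grid size

Let $\mathbb P(G=j)=2^{-j-1}$ for $j\ge0$, so that $2^G$ is the payoff of the St. Petersburg game. Let $G_*$ have $\mathbb P(G_*=j)\propto2^{-j}(j+1)^{-2}$. Define
$$c_\infty:\ n\sim\mathrm{Poisson}(2^G),\qquad c_J:\ n\sim\mathrm{Poisson}(2^{\min(G,J)}),\qquad c_*:\ n\sim\mathrm{Poisson}(2^{G_*}).$$
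The mean of $c_J$ is $1+J/2$, and the mean of $c_*$ is below $1.5$. Comparing weights gives
$$\Sigma_J:=\sum_{j=0}^J2^{-j}\bar K(2^j)\ \le\ 2\min\big\{D_{c_\infty},\ D_{c_J},\ (J+1)^2D_{c_*}\big\}.\tag{3}$$

### 4.2 Equivalence with the Wasserstein distance

One direction is elementary. It shows that the objective is finite for all processes whenever $n$ has finite mean.

**Proposition 1.** *For all processes $q,p$, we have $K_n\le nW_2^2(q,p)/(2\tau^2)$.*

The other direction takes two steps. The first shows that a Poisson grid separates two processes at least as well as white noise does.

**Proposition 2** (Grids dominate white noise). *Let $p$ be $\kappa$-regular and let $q$ be any process. Then $H(s)\le\bar K(vs)$ for every $s\ge0$.*

The second step recovers the Wasserstein distance from all precisions together. Put $Z=(\langle g,u_k\rangle)_{k\le d}$. A *tilt* of $p$ is its reweighting by $\exp(\langle y,Z\rangle-s|Z|^2/2)$, for some finite $d$, $y\in\mathbb R^d$ and $s\ge0$.

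**Proposition 3.** *Let $p$ be log-concave. Suppose that every tilt is normalizable and has $\operatorname{Cov}(Z)\preceq\theta I$. Then for every process $q$ and integer $J\ge0$,*
$$W_2^2(q,p)\le22\,\theta\sum_{j=0}^J2^{-j}H(2^j/\theta)+(\mathrm{mmse}_q+\mathrm{mmse}_p)(2^{J-1}/\theta).$$

Together these give our first main result.

**Theorem 1** (Transport-entropy inequality on grids). *Let $p$ be $\kappa$-regular and log-concave, and let $q$ be any process. Then*
$$W_2^2(q,p)\le44\,v\,D_{c_\infty}[q\|p].\tag{4}$$
*More precisely, for every $J\ge0$,*
$$W_2^2(q,p)\le22\,v\,\Sigma_J+(\mathrm{mmse}_q+\mathrm{mmse}_p)(2^{J-1}/v),\qquad\Sigma_J\le\frac{J+1}{2\tau^2}\,W_2^2(q,p).\tag{5}$$

Since $D_{c_\infty}[q\|p]\le\mathrm{KL}(q\|p)$, inequality (4) implies a transport-entropy inequality of Talagrand's type [13]. Unlike that inequality, (5) is finite for singular pairs and comes with a converse.

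### 4.3 Quasi-optimality

For a size $S$ and an accuracy $\varepsilon>0$, put
$$J_\varepsilon=\big\lceil2\log_2(2+Sv/\varepsilon^2)\big\rceil .$$

**Theorem 2** (Quasi-optimality). *Let the posterior $\pi$ be $\kappa$-regular and log-concave. Let $q$ and $\hat q$ have size $S$, and suppose that $W_2(q,\pi)\le\varepsilon$.*

*i) If $D_{c_*}[\hat q\|\pi]\le D_{c_*}[q\|\pi]$, then*
$$W_2(\hat q,\pi)\le C\,\frac{\sqrt v}{\tau}\,J_\varepsilon\,\varepsilon .$$

*ii) If $J\ge J_\varepsilon$ and $D_{c_J}[\hat q\|\pi]\le D_{c_J}[q\|\pi]$, then*
$$W_2(\hat q,\pi)\le C\,\frac{\sqrt v}{\tau}\,\sqrt J\,\varepsilon .$$

In particular, the bounds hold for a minimizer $\hat q$ over any family of processes of size $S$ that contains $q$. The family need not be convex or Gaussian. The constants do not depend on the dataset, the input dimension or the smoothness of the prior.

**Remark (uncertainty).** Any coupling shows that
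$$\|\mathrm{mean}_{\hat q}-\mathrm{mean}_\pi\|^2+\|\mathrm{sd}_{\hat q}-\mathrm{sd}_\pi\|^2\le W_2^2(\hat q,\pi),$$
where mean and standard deviation are taken pointwise in $x$. Theorem 2 therefore controls predictive uncertainty in $L^2(\mu)$, including the regions between data clusters studied in [30].

**Remark (contraction).** Suppose that $\mathbb E_\pi\|g-g_0\|^2\le\varepsilon_N^2$ for a true function $g_0$, and that some member of the family satisfies the same bound. A single deterministic network close to $g_0$ suffices. Taking $\varepsilon=2\varepsilon_N$ gives
$$\mathbb E_{\hat q}\|g-g_0\|^2\le C(v/\tau^2)J_\varepsilon^2\,\varepsilon_N^2 .$$
The contraction rate of the exact posterior thus passes to the variational solution up to a logarithm, even if every member of the family is singular to the prior.

### 4.4 Non-Gaussian implicit priors

BNN priors and piecewise constant priors are not log-concave in general. For them we use entropy dimension, which passes from the prior to every posterior, whatever the likelihood.

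**Theorem 3.** *Let $\pi$ satisfy (R1) and be supported on a set of entropy dimension $P$. Let $\hat q$ have size $S$. If $D_{c_*}[\hat q\|\pi]\le D_{c_*}[q\|\pi]$ for some process $q$ with $W_2(q,\pi)\le\varepsilon$, then*
$$W_1(\hat q,\pi)\le C\,\frac{\sqrt v}{\tau}\,\sqrt P\,J_\varepsilon^2\,\varepsilon .$$

This covers BNN priors with bounded weights and Lipschitz activations on a compact input domain. The variational network may have a different architecture from the prior.

### 4.5 Grids that contain the training inputs

The ELBO in [1, Eq. 6] places the training inputs inside every grid. We now give guarantees for this form in regression. The model is $f_i=g(x_i)+\tau\xi_i$ and $y_i\sim\mathcal N(f_i,\sigma^2)$ for $i\le N$, with $\sigma>0$ and arbitrary inputs. Put $\rho=\mu+\sum_i\delta_{x_i}$ and regard processes as measures on $L^2(\rho)$.

We make two changes to [1].

- The additional points $X$ form a Poisson process of intensity $2^{G_*}\rho$. Each receives fresh noise, even if it repeats a training input.
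- At the training inputs, the variational model draws $f_i$ from the Gaussian conditional $p(f_i\mid g(x_i),y_i)$. This makes the bound tight at $q=\pi$.

With $f^{\mathcal D}=(f_i)_{i\le N}$, the ELBO is
$$\mathcal L(q)=\mathbb E_q\log p(y\mid f^{\mathcal D})-\mathbb E_X\,\mathrm{KL}\big(q(f^{\mathcal D},f^X)\,\|\,p(f^{\mathcal D},f^X)\big).$$

**Proposition 4.** *Let $q,\hat q$ have size $S$, with $W_2(q,\pi)\le\varepsilon$ and $\mathcal L(\hat q)\ge\mathcal L(q)$. Here sizes and distances refer to $L^2(\rho)$, and $v=\kappa^2+\tau^2+\sigma^2$.*

*i) If the prior is $\kappa$-regular and log-concave, the conclusion of Theorem 2 i) holds in $L^2(\rho)$.*

*ii) If the prior satisfies (R1) and is supported on a set of entropy dimension $P$ in $L^2(\mu)$, the conclusion of Theorem 3 holds with $W_1$ taken in $L^2(\mu)$.*

### 4.6 Optimality of the grid law

**Theorem 4.** *Let $\mu$ be uniform on $[0,1]$, let $\kappa=\tau=1$, and let $c$ be any law with $c(0)<1$. In each case below, there are a target $p$ and processes $q_1,q_2$ with*
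$$D_c[q_1\|p]<D_c[q_2\|p],\qquad W_2(q_2,p)=\varepsilon,$$
*and with the stated lower bound on the error of $q_1$. In i)–iv), $p$ is a GP and $q_1,q_2$ are SPGs with at most two basis functions. The constant $b_c>0$ depends only on $c$.*

*i) If $c$ has an exponential moment, then for every $\varepsilon\in(0,\frac12)$ one can have $W_1(q_1,p)\ge b_c/\log(1/\varepsilon)$.*

*ii) If $\mathbb P(n\ge k)=O(k^{-a})$ with $a>1$, then for every $\varepsilon\in(0,\frac12)$ one can have $W_1(q_1,p)\ge b_c\,\varepsilon^{1/a}$, where $b_c$ may also depend on $a$.*

*iii) If $c$ has infinite mean, then for every $\varepsilon>0$ one can have $W_1(q_1,p)=1$.*

*iv) If $c$ has finite mean, then for every $J\ge1$ there is an $\varepsilon\in[2^{-J},\sqrt{6/J}]$ for which one can have $W_2(q_1,p)=\sqrt{J/11}\,\varepsilon$.*

*v) For every $c$ and every positive multiple $P$ of 4, one can have $\varepsilon=24/P$ and $W_1(q_1,p)\ge\sqrt P\,\varepsilon/17$. Here $p$ satisfies (R1), and all three supports have entropy dimension $P$.*

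In each case, VI over the family $\{q_1,q_2\}$ selects $q_1$. Part i) applies to the geometric law of [1] and to every fixed $n$. Parts ii) and iii) leave $1$ as the only possible tail exponent. Part iv) matches Theorem 2 ii): over all accuracies down to $\varepsilon_0$, the best achievable loss factor has order $\sqrt{\log(1/\varepsilon_0)}$. Part v) matches Theorem 3 up to $\log^2P$.

The examples also apply to the grids of [1] that contain the training inputs. It suffices to set all sample paths to zero at those inputs.

## 5 Related Works

**Function-space objectives.** The functional KL divergence was studied in [3, 2], and its singularity problem in [4]. The divergence (1), the random grid size and SPGs are due to [1], which proves finiteness and identifiability. Other finite objectives use Wasserstein or regularized KL penalties between Gaussian measures [6, 7]. Huggins et al. [8] bound the Wasserstein error of sparse GP approximations by a preconditioned Fisher divergence. Optimal or near-optimal approximation within structured families built from the prior is studied in [9, 10]. The general contraction theorems for VI in [11, 12] need a member of the family with finite KL divergence to the prior. To our knowledge, Theorems 2 and 3 are the first quasi-optimality results for function-space VI over general singular families.

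**Transport inequalities.** Proposition 3 uses Eldan's stochastic localization [16] with the shared-noise coupling of Klartag and Lehec [17] and of Alberts, Xu and Ye [18]. For a standard Gaussian target, a bound of this kind is implicit in the Föllmer process calculations of Lehec [14] and Mikulincer [15]. Smoothed KL divergences, and their integrals over noise levels, are used as training objectives in [19, 20]. Random dyadic levels are familiar from unbiased Monte Carlo estimation [31].

**Regression and white noise.** The classical equivalence between these experiments is asymptotic and requires smoothness [21, 22]. Proposition 2 is a one-sided comparison that holds at every intensity without smoothness. It is modeled on the "less noisy" comparison with erasure channels [23], and it uses Verdú's mismatched estimation identity [24]. The oscillating example in Theorem 4 is a standard device in deconvolution [29].

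## 6 Conclusion

With a St. Petersburg law for the grid size, the grid-functional KL divergence selects a nearly optimal approximation to the posterior process. With a geometric law, it can select one that is exponentially worse.

Our results concern the exact objective, and the lower bounds are worst-case over families. We have not analyzed optimization, or the surrogate prior and encoder that [1] uses to estimate the objective. A KL estimator whose cost grows like $n^\alpha$ with $\alpha>1$ has infinite expected cost under $c_*$, so it should be paired with $c_J$.

# Appendix

## A Proof of Theoretical results

### A.1 Preliminaries

**Reduction to finitely many coordinates.** In the proofs, $Z=(\langle g,u_k\rangle)_{k\le d}$ and $Y_s=sZ+B_s\in\mathbb R^d$. Let $H_d(s)$ be the corresponding KL divergence. Let $\mathrm{mmse}^d_q(s)$ be the least mean squared error for estimating $Z$ from $Y_s$.

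As $d\to\infty$, we have $H_d\uparrow H$, and the Wasserstein distances between the laws of $Z$ converge to those between the processes. Also $\mathrm{mmse}_q^d\to\mathrm{mmse}_q$, by martingale convergence and because $\mathbb E\sum_{k>d}\langle g,u_k\rangle^2\to0$. It therefore suffices to prove bounds that are uniform in $d$.

**Filtering.** Put
$$\Lambda^q_s(y)=\log\mathbb E_q\,e^{\langle y,Z\rangle-s|Z|^2/2},\qquad a^q_s=\nabla\Lambda^q_s .$$
Under $q$, the vector $Y_s$ has density $e^{\Lambda_s^q}$ with respect to $\mathcal N(0,sI)$, and it is sufficient for the path up to time $s$. The posterior of $Z$ is a tilt, with mean $a_s^q(Y_s)$ and covariance $\nabla^2\Lambda_s^q(Y_s)$.

We use two classical facts, valid when $\mathbb E_q|Z|^2<\infty$ [25, 26]. First, under $q$ the innovation $\widetilde B_s=Y_s-\int_0^sa^q_r(Y_r)\,dr$ is a Brownian motion in the filtration of $Y$. Second,
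$$\Lambda_s^q(Y_s)=\int_0^s\langle a^q_r(Y_r),dY_r\rangle-\frac12\int_0^s|a_r^q(Y_r)|^2dr .$$
Suppose that $a^p_s$ is Lipschitz uniformly in $s\ge0$. Applying the last formula to $q$ and to $p$ and taking expectations gives
$$\mathbb E_q\Lambda^q_s(Y_s)=\frac12\int_0^s\mathbb E_q|a_r^q(Y_r)|^2dr,\qquad H_d(s)=\frac12\int_0^s\mathbb E_q|a^q_r(Y_r)-a^p_r(Y_r)|^2dr.\tag{6}$$
The second identity is that of [24].

**Two inequalities.** The Brascamp–Lieb inequality [27] implies that a log-concave measure, multiplied by $e^{-s|z|^2/2}$ and normalized, has covariance at most $I/s$.

Call $U$ *$w$-sub-Gaussian* if $\log\mathbb Ee^{t(U-\mathbb EU)}\le wt^2/2$ for all $t$. If this holds under a law $\nu$, the Donsker–Varadhan formula gives, as in [28],
$$(\mathbb E_{\nu'}U-\mathbb E_\nu U)^2\le2w\,\mathrm{KL}(\nu'\|\nu).\tag{7}$$
One may always take $w=C\|U\|_{\psi_2}^2$, where $\|U\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{U^2/t^2}\le2\}$.

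**Lemma 1.** *Let $p$ be $\kappa$-regular. Reweight it by the exponential of a concave quadratic function of finitely many point values and coordinates. Then $g(x)$ is $\kappa^2$-sub-Gaussian for almost every $x$. In particular, $\operatorname{Cov}(Z)\preceq\kappa^2I$.*

**Proof.** Under (R1), this is Hoeffding's lemma.

Under (R2), write $g(x)$ and all variables in the reweightings as affine functions of one standard Gaussian vector. The gradient of $g(x)$ has norm at most $\kappa$. All reweightings are log-concave, and so is a further factor $e^{tg(x)}$. By Brascamp–Lieb, $g(x)$ has variance at most $\kappa^2$ for every $t$. This variance is the second derivative of its log moment generating function, which proves the claim.

Finally, $\operatorname{tr}\operatorname{Cov}(Z)\le\int\operatorname{Var}g(x)\,d\mu\le\kappa^2$. $\square$

**Lemma 2.** *Let $\mathcal F$ be a subspace of dimension at most $S$ or a set of entropy dimension $S$. For $s\ge1/v$, put $r_s^2=S\log(2sv)/s$. Every process $q$ satisfies*
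$$\mathrm{mmse}_q(s)\le2\,\mathbb E_q\operatorname{dist}^2(g,\mathcal F)+Cr_s^2 .$$
*If $\mathcal F$ has entropy dimension $S$ and supports $p$, then $\big\||Z-a^p_s(Y_s)|\big\|_{\psi_2}\le Cr_s$ under $p$.*

**Proof.** Project $\mathcal F$ to $\mathbb R^d$. For a subspace, the orthogonal projection of $Y_s/s$ onto it has mean squared error at most $\mathbb E_q\operatorname{dist}^2(g,\mathcal F)+S/s$.

Otherwise, cover $\mathcal F$ by at most $(2sv)^S$ balls of radius $s^{-1/2}$. Let $\hat Z$ be the center nearest to $Y_s/s$, and let $z^*$ be the center nearest to $Z$. Condition on $Z$. A center $z$ with $|z-Z|\ge|z^*-Z|+t$ can beat $z^*$ only if an $\mathcal N(0,1/s)$ variable exceeds
$$\frac{|z-Z|^2-|z^*-Z|^2}{2|z-z^*|}\ge\frac t2 .$$
A union bound gives
$$\mathbb P\big(|\hat Z-Z|>\operatorname{dist}(g,\mathcal F)+s^{-1/2}+t\ \big|\ g\big)\le(2sv)^Se^{-st^2/8}.$$
Hence $(|\hat Z-Z|-\operatorname{dist}(g,\mathcal F))_+$ has $\psi_2$ norm at most $Cr_s$. This proves the first claim.

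For the second, note that $|a^p_s(Y_s)-\hat Z|\le\mathbb E_p[|Z-\hat Z|\mid Y_s]$. Conditional expectation does not increase the $\psi_2$ norm, so the triangle inequality finishes the proof. $\square$

### A.2 Proof of Propositions 1 and 2

**Proposition 1.** For fixed $g,g'$, the KL divergence between the two Gaussian laws of $f^X$ is $\sum_k(g-g')^2(x_k)/(2\tau^2)$. Average over $X$ and over a coupling of $q$ and $p$, and use joint convexity of the KL divergence. $\square$

**Proposition 2.** We exchange white noise for grid points continuously. Let $F_n(r)$ be the KL divergence between the joint laws of $(X,f^X,Y_r)$ under $q$ and under $p$, where $X\sim\mu^n$. Then $F_0(r)=H_d(r)$ and $F_n(0)=K_n$. The argument just given shows that
$$F_n(r)\le\tfrac12(n/\tau^2+r)\,W_2^2(q,p).\tag{8}$$

Let $m^q,m^p\in L^2(\mu)$ be the posterior means of $g$ given $(X,f^X,Y_r)$, under the priors $q$ and $p$. Apply the chain rule, and then apply (6) conditionally on $(X,f^X)$. Lemma 1 supplies the Lipschitz condition. It follows that $F_n$ is absolutely continuous, and that for almost every $r$,
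$$0\le F_n'(r)=\frac12\,\mathbb E_q\sum_{k\le d}\langle m^q-m^p,u_k\rangle^2\le\frac12\,\mathbb E_q\|m^q-m^p\|^2 .$$

The chain rule also shows that $F_{n+1}(r)-F_n(r)$ is the expected KL divergence between the two predictive laws of $g(x)+\tau\xi$ at a fresh point $x\sim\mu$. By Lemma 1, the predictive law under $p$ is $v$-sub-Gaussian. So (7) gives
$$F_{n+1}(r)-F_n(r)\ge\frac1{2v}\,\mathbb E_q\|m^q-m^p\|^2 .$$
Therefore $F_n'\le v(F_{n+1}-F_n)$ almost everywhere.

Let $w_n(t)=e^{-vt}(vt)^n/n!$, and define $\Phi(t)=\sum_nw_n(t)F_n(s-t)$ on $[0,s]$. By (8), both $F_n$ and $F_n'$ are $O(n+1)$ uniformly on this interval. Thus $\Phi$ is absolutely continuous and can be differentiated term by term:
$$\Phi'(t)=\sum_nw_n(t)\big[v(F_{n+1}-F_n)-F_n'\big](s-t)\ge0 .$$
Hence $H_d(s)=\Phi(0)\le\Phi(s)=\bar K(vs)$. Let $d\to\infty$. $\square$

### A.3 Proof of Proposition 3

Rescale $g$ so that $\theta=1$. The hypothesis and Brascamp–Lieb give
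$$0\preceq\nabla^2\Lambda^p_s\preceq\lambda_sI,\qquad\lambda_s=\min(1,1/s).\tag{9}$$

**Step 1: the coupling.** Generate $Y$ under $q$, and let $\widetilde B$ be its innovation. Let $Y'$ solve
$$dY'_s=a^p_s(Y'_s)\,ds+d\widetilde B_s,\qquad Y'_0=0 .$$
By (9), there is a unique strong solution. The observation process under $p$ solves the same equation with its own innovation, so $Y'$ has the law of that process.

Put $m_s=a^q_s(Y_s)$ and $m'_s=a^p_s(Y'_s)$. The first is a square-integrable martingale in the filtration of $Y$. The second is one in the filtration of $Y'$, which equals that of $\widetilde B$. Since $\widetilde B$ is a Brownian motion in the filtration of $Y$, the process $m'$ is a martingale there too. Define
$$\Delta_s=m_s-m'_s,\qquad A_s=Y_s-Y'_s=\int_0^s\Delta_r\,dr,\qquad h(s)=\mathbb E|\Delta_s|^2 .$$
The function $h$ is non-decreasing. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,r])=h(r+)$. Since $\mathbb E\langle\Delta_r,\Delta_{r'}\rangle=h(\min(r,r'))$, Fubini's theorem gives
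$$\int_0^sh(r)\,dr=\int_{[0,s]}(s-r)\,d\nu(r),\qquad\mathbb E|A_s|^2=\int_{[0,s]}(s-r)^2\,d\nu(r).\tag{10}$$

**Step 2: a lower bound on the divergence.** Taylor's formula and (9) give
$$\Lambda^p_s(Y_s)\le\Lambda^p_s(Y'_s)+\langle m'_s,A_s\rangle+\tfrac12\lambda_s|A_s|^2 .$$
The martingale property gives $\mathbb E\langle m'_s,A_s\rangle=\int_0^s\mathbb E\langle m'_r,\Delta_r\rangle\,dr$. Apply the first identity of (6) to $Y$ and to $Y'$. Then
$$\begin{aligned}H_d(s)&=\mathbb E\Lambda^q_s(Y_s)-\mathbb E\Lambda^p_s(Y_s)\\&\ge\int_0^s\mathbb E\Big[\tfrac12|m_r|^2-\tfrac12|m'_r|^2-\langle m'_r,\Delta_r\rangle\Big]dr-\tfrac12\lambda_s\mathbb E|A_s|^2\\&=\frac12\int_0^sh(r)\,dr-\tfrac12\lambda_s\mathbb E|A_s|^2 .\end{aligned}$$
By (10), this reads
$$\int_{[0,s]}(s-r)\big(1-\lambda_s(s-r)\big)\,d\nu(r)\le2H_d(s).\tag{11}$$
The integrand is nonnegative because $\lambda_s\le1/s$. This is where log-concavity is used.

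**Step 3: summing over scales.** For $s=1/2$ and $r\in[0,1/4]$, the integrand in (11) is at least $3/16$. For $s=2^j\ge1$ and $r\in(s/4,s/2]$, it equals $r(s-r)/s\ge3s/16$. Therefore
$$\nu([0,\tfrac14])\le\tfrac{32}3H_d(\tfrac12)\le\tfrac{32}{3}H_d(1),\qquad\nu\big((2^{j-2},2^{j-1}]\big)\le\tfrac{32}3\,2^{-j}H_d(2^j).$$
With $T=2^{J-1}$, summing gives $h(T)\le22\sum_{j=0}^J2^{-j}H_d(2^j)$.

Given $(Y_T,Y'_T)$, draw $Z$ and $Z'$ independently from their respective posteriors. Their marginal laws are the projections of $q$ and $p$, and
$$\mathbb E|Z-Z'|^2=h(T)+\mathrm{mmse}^d_q(T)+\mathrm{mmse}^d_p(T).$$
Let $d\to\infty$ and undo the rescaling. $\square$

### A.4 Proof of Theorems 1 and 2

**Theorem 1.** By Lemma 1, Proposition 3 applies with $\theta=v$. Proposition 2 gives $H(2^j/v)\le\bar K(2^j)$. This proves the first inequality in (5). The second follows from Proposition 1.

Applying Lemma 2 to the spans of $u_1,\dots,u_d$ shows that $\mathrm{mmse}(s)\to0$ as $s\to\infty$, for every process. So (4) follows from (3) and (5) by letting $J\to\infty$. $\square$

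**Theorem 2.** Let $J\ge J_\varepsilon$ and $s=2^{J-1}/v$. Then
$$r_s^2\le2SvJ2^{-J}\le CSv\,2^{-J/2}\le C\varepsilon^2 .$$
Apply Lemma 2 to $\hat q$ and its own supporting set. This gives $\mathrm{mmse}_{\hat q}(s)\le C\varepsilon^2$.

Next apply it to $\pi$ and the supporting set $\mathcal F$ of $q$. Since $\mathbb E_\pi\operatorname{dist}^2(g,\mathcal F)\le W_2^2(q,\pi)\le\varepsilon^2$, this gives $\mathrm{mmse}_\pi(s)\le C\varepsilon^2$. Thus (5), for the pair $(\hat q,\pi)$, yields
$$W_2^2(\hat q,\pi)\le22\,v\,\Sigma_J+C\varepsilon^2 .$$

In case i), the hypothesis and Proposition 1 imply
$$D_{c_*}[\hat q\|\pi]\le2\varepsilon^2/\tau^2.\tag{12}$$
By (3), $\Sigma_J\le4(J+1)^2\varepsilon^2/\tau^2$. Take $J=J_\varepsilon$.

In case ii), the same reasoning gives $\Sigma_J\le2D_{c_J}[q\|\pi]\le(J+2)\varepsilon^2/(2\tau^2)$. Both claims follow because $v\ge\tau^2$. $\square$

### A.5 Proof of Theorem 3

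Rescale so that $v=1$, and put $J=J_\varepsilon$. All divergences below refer to the pair $(\hat q,\pi)$. By (6) and Proposition 2, some $s^*\in[2^{J-1},2^J]$ satisfies
$$\mathbb E_{\hat q}\big|a^{\hat q}_{s^*}(Y_{s^*})-a^\pi_{s^*}(Y_{s^*})\big|^2\le\frac{2H_d(2^J)}{2^{J-1}}\le4\Sigma_J .$$
Put $s_0=0$ and $s_j=2^{j-J}s^*$ for $1\le j\le J$. Let $b_j=a^\pi_{s_j}(Y_{s_j})$, so that $b_0$ is constant. Orthogonality of conditional expectation gives
$$\mathbb E_{\hat q}|Z-b_J|^2\le\mathrm{mmse}^d_{\hat q}(2^{J-1})+4\Sigma_J.\tag{13}$$
Under $\pi$, we have $|Z-b_0|\le2$. Lemma 2 gives
$$\big\||Z-b_j|\big\|_{\psi_2}\le C\sqrt{Pj2^{-j}},\qquad1\le j\le J.\tag{14}$$

Let $\varphi$ be 1-Lipschitz, and put $U_j=\varphi(b_j)-\varphi(b_{j-1})$. Under $\pi$, its $\psi_2$ norm is at most $C\sqrt{Pj2^{-j}}$. It depends on the path of $Y$ up to time $s_j\le2^j$. By sufficiency and Proposition 2, the two laws of that path have divergence at most $\bar K(2^j)$. Now (7) and the Cauchy–Schwarz inequality give
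$$\big|(\mathbb E_{\hat q}-\mathbb E_\pi)\varphi(b_J)\big|\le C\sum_{j=1}^J\sqrt{Pj\,2^{-j}\bar K(2^j)}\le C\sqrt P\,J\sqrt{\Sigma_J}.$$
Replace $b_J$ by $Z$, using (13) under $\hat q$ and (14) under $\pi$. Take the supremum over $\varphi$, use Kantorovich duality, and let $d\to\infty$:
$$W_1(\hat q,\pi)\le C\sqrt P\,J\sqrt{\Sigma_J}+\sqrt{\mathrm{mmse}_{\hat q}(2^{J-1})}+C\sqrt{PJ2^{-J}}.$$
As in A.4, (12) holds and gives $\sqrt{\Sigma_J}\le CJ\varepsilon/\tau$. The middle term is at most $C\varepsilon$, and $2^{-J}\le\varepsilon^2$. This proves the theorem. $\square$

### A.6 Proof of Proposition 4

Let $D[q\|\pi]$ be the divergence computed from the additional points $X$ alone. Bayes' rule gives
$$\log p(y)-\mathcal L(q)=\mathbb E_X\,\mathrm{KL}\big(q(f^{\mathcal D},f^X)\,\|\,p(f^{\mathcal D},f^X\mid y)\big).$$
The two laws on the right are the images of $q$ and $\pi$ under the same Gaussian kernel. At a training input, this kernel is
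$$f_i\sim\mathcal N\Big(\frac{\sigma^2g(x_i)+\tau^2y_i}{\sigma^2+\tau^2},\ \frac{\sigma^2\tau^2}{\sigma^2+\tau^2}\Big).$$
Its KL divergence between inputs $g$ and $g'$ is at most $(g-g')^2(x_i)/(2\tau^2)$. Data processing and joint convexity therefore give
$$D[\hat q\|\pi]\le\log p(y)-\mathcal L(\hat q)\le\log p(y)-\mathcal L(q)\le\frac{1+\mathbb E2^{G_*}}{2\tau^2}\,\varepsilon^2\le\frac{2\varepsilon^2}{\tau^2}.$$
This is (12), which is the only way that A.4 i) and A.5 use the comparison of objectives.

For ii), discard the part of the Poisson process with intensity $2^{G_*}\sum_i\delta_{x_i}$. What remains is a $c_*$ grid from $\mu$, so A.5 applies.

For i), it remains to prove the first inequality of (5) in $L^2(\rho)$. The posterior is $\kappa$-regular and log-concave. White noise of precision $s$ in $L^2(\rho)$ is white noise of precision $(N+1)s$ for the probability measure $\rho/(N+1)$. So Proposition 2 bounds $H(s)$ by the divergence on a Poisson grid of intensity $vs\rho$.

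Proposition 3 and Lemma 2 use only the Hilbert space structure. We need only check that $\theta=v$ is admissible. Under any tilt of $\pi$, Lemma 1 gives $\operatorname{Var}g(x)\le\kappa^2$. The law of $(g(x_i))_{i\le N}$ is a log-concave measure multiplied by a Gaussian likelihood of variance $\sigma^2+\tau^2$. By Brascamp–Lieb, its covariance is at most $(\sigma^2+\tau^2)I$. Hence, for $w\in L^2(\rho)$,
$$\operatorname{sd}\langle w,g\rangle_\rho\le\kappa\|w\|_{L^2(\mu)}+\sqrt{\sigma^2+\tau^2}\Big(\sum_iw(x_i)^2\Big)^{1/2}\le\sqrt v\,\|w\|_{L^2(\rho)} .$$
Thus $\theta=v$ is admissible, and A.4 applies. $\square$

### A.7 Proof of Theorem 4

Let $p_\lambda$ be the law of the constant function $z\mathbf 1$ with $z\sim\mathcal N(0,\lambda)$, where $0<\lambda\le1$. Let $\phi$ take the values $\pm1$ and have mean zero. Write $p+u$ for the translate of $p$ by a function $u$. Both $W_1$ and $W_2$ between $p$ and $p+u$ equal $\|u\|$.

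On a grid, $p_\lambda$ has covariance $I+\lambda\mathbf 1\mathbf 1^\top$. For $n\ge1$, the Gaussian KL formula gives
$$K_n(p_1+\varepsilon\mathbf 1\,\|\,p_1)=\frac{\varepsilon^2n}{2(n+1)},\qquad K_n(p_\lambda+\varepsilon\phi\,\|\,p_\lambda)=\frac{\varepsilon^2n}2\Big(1-\frac\lambda{1+n\lambda}\Big)\ge\frac{\varepsilon^2n}4,\tag{15}$$
$$K_n(\delta_0\|p_\lambda)=\tfrac12\psi(n\lambda),\qquad\psi(x)=\log(1+x)-\frac x{1+x}.\tag{16}$$

**Parts i) and ii).** Take $p=p_1$ and $q_2=p+\varepsilon\mathbf 1$. By (15), $D_c[q_2\|p]\ge(1-c(0))\varepsilon^2/4$.

Let $q_1$ have density $1+\sin(\omega z)$ with respect to $p$, where $\omega\ge1$. Testing against the 1-Lipschitz function $g\mapsto\omega^{-1}\sin(\omega\langle g,\mathbf 1\rangle)$ gives
$$W_1(q_1,p)\ge\frac{1-e^{-2\omega^2}}{2\omega}\ge\frac1{3\omega}.$$
Under $p$, the posterior of $z$ given a grid is Gaussian with variance $1/(n+1)$. Bounding KL by $\chi^2$, we get
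$$K_n(q_1\|p)\le\mathbb E_p\big(\mathbb E_p[\sin\omega z\mid f^X]\big)^2\le e^{-\omega^2/(n+1)}.$$

In case i), this gives $D_c[q_1\|p]\le\mathbb P(n+1>\omega)+e^{-\omega}$, which decays exponentially in $\omega$. Take $\omega$ to be a sufficiently large multiple of $\log(1/\varepsilon)$.

In case ii), there is a constant $A$ with $\mathbb P(n+1\ge t)\le At^{-a}$ for all $t>0$. If $E$ is an independent standard exponential variable, then
$$\mathbb Ee^{-\omega^2/(n+1)}=\mathbb P(n+1\ge\omega^2/E)\le A\,\Gamma(a+1)\,\omega^{-2a}.$$
Take $\omega$ to be a sufficiently large multiple of $\varepsilon^{-1/a}$.

**Part iii).** Take $p=p_1$, $q_1=p+\mathbf 1$ and $q_2=p+\varepsilon\phi$. By (15), $D_c[q_1\|p]\le1/2$ and $D_c[q_2\|p]=\infty$.

**Part iv).** Let $\bar n$ be the mean of $c$. We have $\psi(x)/x\le\min(x/2,x^{-1/2})$. Summing two geometric series gives $\sum_{j\in\mathbb Z}2^j\psi(n2^{-j})\le5n$. By (16), some $\lambda\in\{2^{-1},\dots,2^{-J}\}$ therefore satisfies
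$$D_c[\delta_0\|p_\lambda]\le\frac{5\bar n\lambda}{2J}.$$
Take $p=p_\lambda$, $q_1=\delta_0$ and $q_2=p+\varepsilon\phi$, with $\varepsilon^2=11\lambda/J$. By (15), $D_c[q_2\|p]\ge11\bar n\lambda/(4J)$, which is larger. Finally, $W_2(q_1,p)=\sqrt\lambda=\sqrt{J/11}\,\varepsilon$, and $\varepsilon$ lies in the stated interval.

**Part v).** Write $P=4L$, $M=8^L$ and $b=L^{-1/2}$. Let $\phi_1,\dots,\phi_{2M}$ be Rademacher functions, which are independent uniform signs under $\mu$. Let $p$ be uniform on the functions $b\phi_k$. Let $q_1$ be uniform on the first $M$ of them, and let $q_2=p+\varepsilon\mathbf 1$ with $\varepsilon=6/L$. Each support has at most $2M\le2^P$ points.

Half the mass of $p$ lies at distance $\sqrt2\,b$ from the support of $q_1$. Hence
$$W_1(q_1,p)\ge(2L)^{-1/2}\ge\sqrt P\,\varepsilon/17 .$$

Under $p$, the sum of the $n$ grid values is centered and $2n$-sub-Gaussian. Under $q_2$, its mean is $n\varepsilon$. By (7), $K_n(q_2\|p)\ge n\varepsilon^2/4=9n/L^2$.

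We claim that $K_n(q_1\|p)\le8n/L^2$. Since $dq_1/dp\le2$, we always have $K_n(q_1\|p)\le\log2$. This proves the claim for $n>L^2$.

For $n\le L^2$, let $Q$, $Q'$ and $R$ be the laws of $(X,f^X)$ under the first half of $p$, the second half, and $g=0$. Comparing KL, $\chi^2$ and Hellinger distances gives
$$K_n(q_1\|p)\le\int\frac{(dQ-dQ')^2}{2(dQ+dQ')}\le\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\le2\chi^2(Q\|R)+2\chi^2(Q'\|R).$$
Expanding the squared likelihood ratios shows that both $\chi^2$ terms equal
$$\frac{e^{nb^2}-1}M+\Big(1-\frac1M\Big)\big(\cosh^n(b^2)-1\big)\le nb^2e^{-L}+nb^4\le\frac{2n}{L^2}.$$
Here we used $nb^2\le L$, $nb^4\le1$ and $M\ge e^{2L}$. This proves the claim.

Thus $K_n(q_1\|p)<K_n(q_2\|p)$ for every $n\ge1$. Since $D_c[q_1\|p]\le\log2$ is finite and $c(0)<1$, we conclude that $D_c[q_1\|p]<D_c[q_2\|p]$. $\square$
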